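# Intersections of Halfspaces and One Convolutional Layer are Hard for Statistical Queries under Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that no statistical query algorithm learns intersections of halfspaces in polynomial time, even when the inputs are standard Gaussian and the labels are noiseless. To reach error $0.49$ on intersections of $k$ halfspaces in $\mathbb{R}^k$, an algorithm needs tolerance below $k^{-(\log k)^{1/21}}$ or $\exp(k^{\Omega(1/\log\log k)})$ queries. The quasi-polynomial complexity of the algorithm of Klivans, O'Donnell and Servedio is therefore unavoidable in this model. Earlier superpolynomial lower bounds for learning this class from labeled examples used label noise or non-Gaussian inputs.

The same bound holds for classifiers made of one convolutional ReLU layer and max pooling. It covers a general class of overlapping patches, including one- and two-dimensional patch and stride schemes.

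The main ingredient is a polytope whose Gaussian moments agree exactly, up to a high degree, with those of a smooth radial function built from a polynomial of much lower degree.

## 1 Introduction

Which simple neural networks can be learned in polynomial time when the input distribution is benign? Goel, Klivans and Meka [GKM18] gave such an algorithm for one convolutional filter with average pooling under symmetric inputs, and asked for the mildest assumptions that make simple networks learnable. Under Gaussian inputs, average pooling is now tractable for any number of bias-free filters, because the network is a positive combination of ReLUs [DDWZ26, Zhe26].

We study the classifier that uses max pooling instead. The input is $x\in\mathbb{R}^n$. The patches are given by matrices $P_1,\dots,P_p\in\{0,1\}^{r\times n}$, each of which selects $r$ distinct pixels. With filters $w_1,\dots,w_k\in\mathbb{R}^r$ and activation $\sigma$, the network computes
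$$F_w(x)=\mathbf 1\Big[\max_{i\le k,\ j\le p}\sigma(w_i^TP_jx)\le 1\Big].$$

With the single patch $P_1=I$, this is an intersection of $k$ halfspaces. Under the Gaussian distribution such a function can be learned to constant error in time $n^{O(\log k)}$ [KOS08], and in time $\mathrm{poly}(n)\,k^{O(\log k)}$ [Vem10]. Polynomially many samples suffice. Whether polynomial time suffices has remained open.

### 1.1 Our Contributions

We answer this question negatively for statistical query (SQ) algorithms (Theorem 1). The lower bound has the following features:

- The inputs are exactly standard Gaussian and the labels have no noise.
- The learner may output any hypothesis and only has to reach error $0.49$.
- The bound is quasi-polynomial. Together with [KOS08], it places the SQ complexity of learning $n$ halfspaces in $\mathbb{R}^n$ to constant error between $n^{(\log n)^{1/21}}$ and $n^{O(\log n)}$.
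- It is superpolynomial already for $n^{o(1)}$ halfspaces.
- It holds for overlapping patches that are fixed in advance and known to the learner.

The theorem is unconditional, but it concerns SQ algorithms only. It needs many filters and Boolean labels, and it does not address a learner who sees the real value of the pooled maximum. We have not optimized the exponent $1/21$.

### 1.2 Our Approach

The usual way to prove a Gaussian SQ lower bound is to hide a low-dimensional function in a random subspace. This fails for convex sets, since the covariance of the positive examples reveals the subspace [Vem10]. We therefore give the relevant space $\mathbb{R}^d$ to the learner. Inside it we hide many nearly orthogonal subspaces of a much smaller dimension $m$. Each of them carries a polytope, which we call a *block*, and the target is the intersection of the blocks.

Up to degree $t$, a block has the same Gaussian moments as $\exp(-\eta R(\|y\|^2/m))$, apart from a negligible truncation. Here $R$ is a polynomial of degree only $O(\log t)$. Multiplying these smooth functions adds their exponents, and $d^{O(\log t)}$ suitably weighted subspaces make the sum exactly rotation invariant. The target thus has $d^{O(\log t)}$ facets, while statistical queries see its orientation only at precision $d^{-\Omega(t)}$.

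The difficulty is to build the block. The probability that $N(0,sI)$ escapes from a distant halfspace is nearly exponential in $s$. Positive combinations of increasing exponentials have all derivatives positive, so they leave no room for cancellation. We use instead a boundary that depends, through a convex function, on the maximum of many Gaussians. Its escape probability is approximately a Laplace transform. Small perturbations by Laguerre functions preserve convexity and control many derivatives of this transform at once. Two applications of Brouwer's theorem then make the cancellation exact.

### 1.3 Related Work

Brutzkus and Globerson [BG17] analyzed one filter with disjoint patches and Gaussian inputs. Overlapping patches were treated in [GKM18, DG18]. Hardness under Gaussian inputs is known for networks with two hidden layers [DV21, CGKM22], and for one hidden layer with signed weights and noise [LZZ24]. Those constructions use nonconvex targets.

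Algorithms for intersections of halfspaces under rotation-invariant distributions include [BK97, KOS08, Vem10]. See [APS26] for recent progress without distributional assumptions. Lower bounds are known under other input distributions [KS07, DV21, Tie24]. Under the Gaussian, SQ lower bounds are known for agnostic learning [DKPZ21, HSSV22] and for a positive-unlabeled model with a Gaussian reference distribution [DIKM26]. They concern the exponent of the dimension, and by [Vem10] they cannot carry over to noiseless labeled examples. We know of no earlier superpolynomial lower bound in our setting.

Several of our tools come from earlier work. Moment matching in nearly orthogonal directions is due to Diakonikolas, Kane and Stewart [DKS17]. The pairwise correlation argument is standard [BFJ+94, FGR+17]. Random polytopes in Gaussian space appear in [Naz03, KOS08], and our two-level Gaussian maximum resembles Derrida's generalized random energy model [Der85]. Topological arguments for exact moment matching are familiar from the theory of designs [BRV13, Kan15].

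## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\gamma$ for standard Gaussian measure. Expectations of functions on Euclidean space are taken under $\gamma$. The one-dimensional density, distribution function and tail are $\varphi$, $\Phi$ and $\bar\Phi=1-\Phi$. All three are entire functions. Logarithms are natural unless marked otherwise.

A *polytope of size $k$* is an intersection of at most $k$ halfspaces of the form $\{y:a\cdot y\le1\}$. It may be unbounded.

**Assumptions 1.**

(a) **Learning Model:** The learner is a possibly randomized SQ algorithm [Kea98]. A query is a measurable function $\phi:\mathbb{R}^n\times\{0,1\}\to[-1,1]$. An oracle of tolerance $\tau$ may answer with any number within $\tau$ of $\mathbb{E}\,\phi(x,F_w(x))$. The error of a hypothesis $h:\mathbb{R}^n\to\{0,1\}$ is $\Pr[h(x)\ne F_w(x)]$.

(b) **Distribution:** $x\sim N(0,I_n)$.

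(c) **Patch Structure:** No two patches read the same pixel in the same position. That is, $P_iP_j^T$ has zero diagonal for $i\neq j$. Also $p\le k^{1/20}$ and $r\ge k^{1/\log\log k}$.

(d) **Activation Function:** $\sigma(z)\le1$ if and only if $z\le1$. ReLU and leaky ReLU both qualify.

Throughout, $k$ is sufficiently large and all implied constants are absolute. Put $\nu=\lfloor k^{1/4}\rfloor$, define $b$ by $\bar\Phi(b)=1/\nu$, and set
$$L=\frac{b^2}{2},\quad T=\lfloor L^{1/20}\rfloor,\quad t=\Big\lfloor \frac{T}{\log^2L}\Big\rfloor,\quad m=\lceil L^4\rceil,\quad \Delta=\lceil\log_2L\rceil,\quad d=\lfloor\nu^{1/(50\Delta)}\rfloor .$$
Then $L\sim\log\nu$, $d\le r$, and
$$m^{O(t)}=2^{o(T)},\qquad 2^T=\nu^{o(1)},\qquad \log d=\Theta(L/\log L).\tag{1}$$
Let $D=\binom{m+t}{t}=m^{O(t)}$, $M=D\lfloor\sqrt\nu/D\rfloor$ and $\eta=M/\nu\sim\nu^{-1/2}$.

For $y\in\mathbb{R}^m$ write $s(y)=\|y\|^2/m$. The *shell* is $\mathcal S=\{y:|s(y)-1|\le 1/(2L)\}$. The chi-squared tail bound gives
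$$\gamma(\mathcal S^c)\le2e^{-L^2/32}.\tag{2}$$

Let $R(s)$ be the degree-$\Delta$ Taylor polynomial at $0$ of $2e^{\zeta}+\sqrt\pi\,e^{3\zeta/2}$, evaluated at $\zeta=L(s-1)$. For $|s-1|\le1/(2L)$ we have $2\le R(s)\le8$ and $|R'(s)|=O(L)$.

Two functions $f,g$ on $\mathbb{R}^m$ *match* if $\mathbb{E}[fq]=\mathbb{E}[gq]$ for every polynomial $q$ of degree at most $t$. A *frame* is a matrix with $m$ orthonormal rows. Frames $V,V'$ are *separated* if $\|VV'^T\|\le d^{-1/4}$.

### 2.1 Some Useful Properties

We use two standard facts. The first is two-function Gaussian hypercontractivity [O'D14, Chapter 11].

**Fact 1.** If $Z,Z'$ are jointly Gaussian standard vectors with $\mathbb{E}ZZ'^T=\rho I$, then $\Pr[Z\in A,\,Z'\in B]\le(\gamma(A)\gamma(B))^{1/(1+|\rho|)}$.

**Fact 2.** Let $U,U'\in\mathbb{R}^{m\times d}$ be frames, let $\|S\|\le1$, and let $O,O'$ be independent Haar matrices in $SO(d)$. Then $\|UOSO'^TU'^T\|\le d^{-1/4}$ except with probability $\exp(-\Omega(d^{1/3}))$. If $\operatorname{tr}S=0$, the same holds with $O'=O$.

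Indeed, each of the $m^2$ entries has mean zero and is $2$-Lipschitz in $O$. By concentration on $SO(d)$ [Mec19, Chapter 5], its absolute value exceeds $d^{-1/3}$ with probability $\exp(-\Omega(d^{1/3}))$. Finally, $md^{-1/3}\le d^{-1/4}$.

The first lemma says that matching functions on separated frames can be exchanged.

**Lemma 1.** *Let $V_i\in\mathbb{R}^{m\times n}$ be finitely many pairwise separated frames. Let $f_i,g_i:\mathbb{R}^m\to[0,1]$ vanish outside $\mathcal S$. Suppose that $f_i$ matches $g_i$ for each $i$, and that $\sum_i\mathbb{E}f_i\le10$. Then*
$$\Big|\mathbb{E}\prod_i(1-f_i(V_ix))-\mathbb{E}\prod_i(1-g_i(V_ix))\Big|\le d^{-t/10}.$$

The second provides a weighted design of separated frames.

**Lemma 2.** *For every integer $N\in[\nu^{1/4},\nu]$ there are pairwise separated frames $U_1,\dots,U_N\in\mathbb{R}^{m\times d}$ and weights $c_i=1+O(\nu^{-1/20})$ such that $\sum_ic_iR(s(U_iz))$ depends on $z\in\mathbb{R}^d$ only through $\|z\|$.*

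The last two are used to construct the blocks.

**Lemma 3.** *Let $\xi\in\mathbb{R}$ and $\zeta\in\mathbb{C}$ satisfy $|\xi|,|\zeta|\le2T^2$. Put $s=1+\zeta/L$ and $v=(b+\xi/b)/\sqrt s$. Then both $\nu\bar\Phi(v)$ and $\nu\varphi(v)/b$ equal $e^{\zeta-\xi}(1+O(T^4/L))$.*

**Lemma 4.** *Let $H(a)=\{y\in\mathbb{R}^m:a\cdot y>b\}$. There is $\kappa\ge m^{-O(t)}$ such that every polynomial $q$ of degree at most $t$ with $\mathbb{E}q^2=1$ satisfies*
$$\mathbb{E}_{a\sim N(0,I/m)}\big|\mathbb{E}[q\,\mathbf 1_{\mathcal S\cap H(a)}]\big|\ge\kappa/\nu .$$

These four lemmas are proved in Appendix A.

## 3 The Lower Bound

**Theorem 1.** *There is an absolute constant $c_0>0$ for which the following holds under Assumptions 1. Suppose that an algorithm outputs a hypothesis of error at most $0.49$ with probability at least $2/3$, for all filters $w_1,\dots,w_k$ and every oracle of tolerance $\tau$. Then either $\tau<k^{-(\log k)^{1/21}}$, or the algorithm makes at least $\exp(k^{c_0/\log\log k})$ queries in the worst case.*

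The proof uses the following proposition, which is proved in Section 4.

**Proposition 1 (Blocks).** *Let $g:\mathbb{R}^m\to\mathbb{R}$ be measurable, vanish outside $\mathcal S$, and satisfy $|g(y)-\eta R(s(y))|\le\eta2^{-T}$ on $\mathcal S$. Then there is a polytope $K\subseteq\mathbb{R}^m$ of size $\nu^3$ such that $\mathbf 1_{\mathcal S\setminus K}$ matches $g$.*

*Proof of Theorem 1.*

**Step 1: the targets.** Let $N=\lfloor\log2/(p\eta R(1))\rfloor$. Since $p=O(\nu^{1/5})$, we have $\nu^{1/4}\le N\le\nu$. Take $U_i$ and $c_i$ from Lemma 2, and define
$$g_i(y)=\big(1-e^{-c_i\eta R(s(y))}\big)\mathbf 1_{\mathcal S}(y).$$
On $\mathcal S$ we have $|g_i-\eta R|=O(\eta\nu^{-1/20})\le\eta2^{-T}$ and $0\le g_i\le9\eta$. Proposition 1 gives polytopes $K_i$ such that $f_i=\mathbf 1_{\mathcal S\setminus K_i}$ matches $g_i$.

Let $P_j'$ consist of the first $d$ rows of $P_j$. Draw independent Haar matrices $O_\alpha\in SO(d)$ for $1\le\alpha\le\lceil\exp(d^{1/4})\rceil$, and form the frames
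$$V_{\alpha ij}=U_iO_\alpha P_j'.$$
Two distinct frames with the same $\alpha$ and $j$ are separated by Lemma 2. Fact 2 applies to every other pair, because $\|P_j'P_{j'}'^T\|\le1$ and this matrix has trace zero when $j\ne j'$. There are $\exp(O(d^{1/4}))$ pairs. By a union bound, we can fix the $O_\alpha$ so that all the frames are pairwise separated.

Define
$$F_\alpha(x)=\prod_{i\le N,\ j\le p}\mathbf 1[V_{\alpha ij}x\in K_i].$$
This is a network $F_w$. For each inequality $a\cdot y\le1$ of each $K_i$, it has the filter $O_\alpha^TU_i^Ta$, padded with zeros to length $r$. There are at most $N\nu^3\le k$ such filters, and the remaining filters are zero.

**Step 2: a common reference function.** By Lemma 2,
$$F_*(x)=\min\Big\{1,\ \exp\Big(-\eta\sum_{i,j}c_iR(s(V_{\alpha ij}x))\Big)\Big\}$$
depends only on the norms $\|P_j'x\|$. In particular, it does not depend on $\alpha$.

Fix $\alpha$. By (2), all the vectors $V_{\alpha ij}x$ lie in $\mathcal S$ except with probability $e^{-L^2/40}$. When they do,
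$$F_\alpha(x)=\prod_{i,j}(1-f_i(V_{\alpha ij}x)),\qquad F_*(x)=\prod_{i,j}(1-g_i(V_{\alpha ij}x)).\tag{3}$$
We have $pN\eta R(1)=\log2-o(1)$ and $c_i=1+o(1)$. Also $\mathbb{E}\big[|R(s(y))-R(1)|\,\mathbf 1_{\mathcal S}(y)\big]=O(L/\sqrt m)=o(1)$. Therefore
$$\mathbb{E}|F_*-1/2|=o(1).\tag{4}$$

**Step 3: correlations.** Let $\alpha\neq\alpha'$. Substitute (3) into $\mathbb{E}[(F_\alpha-F_*)(F_{\alpha'}-F_*)]$, using the frames of $\alpha$ in the first factor and those of $\alpha'$ in the second. This changes the expectation by $O(e^{-L^2/40})$.

Expanding gives four expectations, with signs $+,-,-,+$. Each is the expectation of a product over the same $2pN$ separated frames. In each, the means of the functions $f_i$ or $g_i$ sum to at most $18pN\eta\le10$. By Lemma 1, each is within $d^{-t/10}$ of the expectation that uses only the $g_i$. Hence
$$\big|\mathbb{E}[(F_\alpha-F_*)(F_{\alpha'}-F_*)]\big|\le\delta:=4d^{-t/10}.\tag{5}$$

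**Step 4: the oracle.** Put $\tau_0=\sqrt{8\delta}$. By (1), $\log(1/\tau_0)=\Omega(L^{21/20}/\log^3L)$, so $\tau_0\le k^{-(\log k)^{1/21}}$. Assume that $\tau\ge\tau_0$ and that the algorithm makes at most $\exp(d^{1/5})$ queries.

The *reference value* of a query is $\mathbb{E}[F_*(x)\phi(x,1)+(1-F_*(x))\phi(x,0)]$. Its true value under $F_\alpha$ differs from this by
$$\mathbb{E}\big[(\phi(x,1)-\phi(x,0))(F_\alpha(x)-F_*(x))\big].$$
Suppose that this difference exceeds $\tau_0$ for $B$ indices $\alpha$. Summing over them and using Cauchy–Schwarz and (5) gives $B^2\tau_0^2\le4(B+B^2\delta)$, so $B\le1/\delta$. The same holds for differences below $-\tau_0$. Thus the reference value is within $\tau_0$ of the true value for all but $2/\delta$ targets.

Let the oracle return the reference value whenever this is allowed, and the true value otherwise. Fix the algorithm's random bits, and consider the run in which every answer is the reference value. Let $h$ be its output, and append the query $\phi(x,y)=\mathbf 1[h(x)\neq y]$. By (4), this query has reference value $1/2-o(1)$.

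For all but $2(\exp(d^{1/5})+1)/\delta$ indices $\alpha$, the actual run equals this run and $h$ has error at least $1/2-o(1)-\tau_0>0.49$. The exceptional indices are an $o(1)$ fraction of all indices. Averaging over the random bits, we find a target on which the algorithm succeeds with probability $o(1)$. Since $d^{1/5}=k^{\Omega(1/\log\log k)}$, the theorem follows. ∎

## 4 Constructing the Blocks

We first construct a polytope with the right behavior under dilation. We then intersect random linear preimages of it and correct the moments.

### 4.1 A Nearly Polynomial Escape Probability

For a set $G$ and a standard Gaussian vector $Z$, let $u_G(s)=\Pr[\sqrt s\,Z\notin G]$.

**Lemma 5.** *There is a polytope $G\subseteq\mathbb{R}^{\nu+1}$ of size $\nu^2$ such that, for all real $s$ with $|s-1|\le1/(2L)$,*
$$\big|\nu\,u_G(s)+\nu\,\bar\Phi(b/\sqrt s)-R(s)\big|\le2^{-T}.$$

*Proof.* For $\omega$ in the complex disc $\Omega=\{|\omega|\le1-1/T\}$, put
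$$X=\frac{1+\omega}{1-\omega},\qquad\zeta=\log X,\qquad s=1+\zeta/L .$$
On $\Omega$ we have $|X|\le2T$, $\operatorname{Re}X\ge1/(2T)$ and $|\zeta|\le\log T+3$. Since $\omega=\tanh(\zeta/2)$, the values of $s$ in the statement correspond to real $\omega$ with $|\omega|\le1/4$.

**Step 1: a family of convex sets.** Let $\ell_j(\lambda)=e^{-\lambda}\mathrm{Lag}_j(2\lambda)$, where $\mathrm{Lag}_j$ is the $j$th Laguerre polynomial. The classical formulas for the generating function and the Laplace transform read
$$\sum_{j\ge0}\ell_j(\lambda)\omega^j=\frac{e^{-\lambda X}}{1-\omega},\qquad\int_0^\infty\ell_j(\lambda)e^{-\lambda X}d\lambda=\frac{\omega^j}{X+1}.\tag{6}$$
Write $\partial=\lambda\frac{d}{d\lambda}$. Apply Cauchy's estimate on $\Omega$ to the first formula. For $j<T$, $i\in\{0,1,2\}$ and $\lambda>0$, it gives
$$|\partial^i\ell_j(\lambda)|\le eT(1+2T\lambda)^2e^{-\lambda/(2T)}=O(T^{11/2})\min(1,\lambda^{-1/2}).$$

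For $\beta\in[-T^{-7},T^{-7}]^T$ define
$$h=\sum_{j=0}^{T-1}\beta_j\ell_j,\qquad W(\lambda)=1+\lambda^{-1/2}+h(\lambda),\qquad\psi(\xi)=\log W(e^{-\xi}).$$
With $a=\lambda^{-1/2}$, we have $|\partial^ih|\le o(1)\min(1,a)$, uniformly in $\lambda$ and $\beta$. It follows that $W>0$, that $\psi'=-\partial W/W\in[0,1]$, and that
$$W^2\psi''=W\partial^2W-(\partial W)^2=\frac a4+\frac{ah}4+W\partial^2h+a\,\partial h-(\partial h)^2\ge\Big(\frac14-o(1)\Big)a>0 .$$
So $\psi$ is convex and nondecreasing. Consider the convex set
$$\big\{z\in\mathbb{R}^{\nu+1}:\ b(z_0-b)+\psi\big(b(z_i-b)\big)\le0\ \text{ for }1\le i\le\nu\big\}.\tag{7}$$
Conditioning on $\xi=b(\max_{i\ge1}z_i-b)$ shows that its escape probability is
$$\int_{\mathbb{R}}\bar\Phi\Big(\frac{b-\psi(\xi)/b}{\sqrt s}\Big)\cdot\frac{\nu\varphi(v)}{b\sqrt s}\cdot\Phi(v)^{\nu-1}\,d\xi,\qquad v=\frac{b+\xi/b}{\sqrt s}.\tag{8}$$

**Step 2: the main part of the integral.** Let $u_\beta(s)$ be the part of (8) over $I=[-2\log T,\,T^2]$. It is analytic in $\omega$ on a neighborhood of $\Omega$, real for real $\omega$, and jointly continuous in $\beta$ and $\omega$.

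Let $\xi\in I$ and $\lambda=e^{-\xi}$. Then $|\psi(\xi)|\le T^2$ and $|\lambda X|\le2T^3$. By Lemma 3, the three factors in (8) are
$$XW(\lambda)/\nu,\qquad \lambda X,\qquad e^{-\lambda X},$$
each up to a factor $1+O(T^7/L)$. Hence
$$\nu u_\beta(s)=X^2\int_{e^{-T^2}}^{T^2}W(\lambda)e^{-\lambda X}\big(1+O(T^7/L)\big)\,d\lambda .$$
We have $\int_0^\infty W(\lambda)e^{-\lambda/(2T)}d\lambda=O(T)$. The part of this integral outside $[e^{-T^2},T^2]$ is $O(Te^{-T/2})$. Using (6), we obtain uniformly on $\Omega$
$$\nu u_\beta(s)=X+\sqrt\pi X^{3/2}+\frac{X^2}{X+1}\sum_{j<T}\beta_j\omega^j+O(T^{10}/L).\tag{9}$$

**Step 3: exact cancellation.** Lemma 3 gives $\nu\bar\Phi(b/\sqrt s)=X+O(T^5/L)$. The remainder of the exponential series gives
$$|R(s)-2X-\sqrt\pi X^{3/2}|=O(2^{-\Delta}e^{3|\zeta|})=O(T^3/L).$$
Also $|(X+1)/X^2|=O(T^2)$. Combining these estimates with (9),
$$\Lambda_\beta(\omega):=\frac{X+1}{X^2}\Big(\nu u_\beta(s)+\nu\bar\Phi(b/\sqrt s)-R(s)\Big)=\sum_{j<T}\beta_j\omega^j+E_\beta(\omega),$$
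where $E_\beta$ is analytic and $|E_\beta|=O(T^{12}/L)=O(T^{-8})$ on $\Omega$.

The first $T$ Taylor coefficients of $E_\beta$ are real and continuous in $\beta$. By Cauchy's estimate they are $O(T^{-8})$, because $(1-1/T)^{-j}\le e$ for $j<T$. Sending $\beta$ to the negatives of these coefficients therefore maps the cube $[-T^{-7},T^{-7}]^T$ continuously into itself. Let $\beta$ be a fixed point, which exists by Brouwer's theorem.

Now $\Lambda_\beta$ vanishes to order $T$ at $0$, and $|\Lambda_\beta|\le1$ on $\Omega$. By Schwarz's lemma, $|\Lambda_\beta(\omega)|\le4\cdot4^{-T}$ for $|\omega|\le1/4$. For the real $s$ in the statement, this gives
$$\nu u_\beta(s)+\nu\bar\Phi(b/\sqrt s)-R(s)=O(4^{-T}).\tag{10}$$

**Step 4: passing to a polytope.** Let $\tilde\psi$ be the maximum of the tangent lines to $\psi$ at $\nu$ equally spaced points of $I$. It is nondecreasing, $\tilde\psi\le\psi$ everywhere, and $\psi-\tilde\psi=O(T^2/\nu)$ on $I$.

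Let $G$ be the set (7) with $\tilde\psi$ in place of $\psi$. It is defined by $\nu^2$ linear inequalities. These hold strictly at the origin, since $\psi(-b^2)\le\log3<b^2$. So $G$ is a polytope of size $\nu^2$, and $u_G$ is given by (8) with $\tilde\psi$. For real $s$ as in the statement, we split that integral into three parts.

- On $I$, Lemma 3 shows that the logarithmic derivative of the first factor with respect to $\psi$ is $O(1)$. This part is therefore $u_\beta(s)(1+O(T^2/\nu))$.
- For $\xi<-2\log T$, the first factor is $O(1/\nu)$ by monotonicity. This range of $\xi$ has probability at most $e^{-T^2/2}$ by Lemma 3.
- For $\xi>T^2$, we have $\psi(\xi)\le\xi/2+\log3$. The Chernoff bound shows that the first factor is at most $e^{(\psi(\xi)-L)/s}=O(b/\nu)\,e^{0.6\xi}$. The other two factors have product $O(e^{-0.9\xi})$.

Thus $\nu u_G(s)=\nu u_\beta(s)+O(T^2/\nu+be^{-0.3T^2})$. Together with (10), this proves the lemma. ∎

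### 4.2 Matching All Moments Exactly

*Proof of Proposition 1.* Let $q_1,\dots,q_D$ be the orthonormal Hermite basis for the polynomials of degree at most $t$ on $\mathbb{R}^m$. Define the moment vector
$$\mu(f)=\big(\mathbb{E}[f\,\mathbf 1_{\mathcal S}\,q_j]\big)_{j\le D}\in\mathbb{R}^D,$$
and identify sets with their indicators. Each $q_j$ is bounded by $m^{O(t)}$ on $\mathcal S$, so
$$\|\mu(f)\|\le m^{O(t)}\,\mathbb{E}[|f|\mathbf 1_{\mathcal S}].\tag{11}$$
We need a polytope $K$ with $\mu(K^c)=\mu(g)$. We build $K^c$ as a union of random sets.

**Step 1: two kinds of random sets.** The first kind is $\{y:Ay\notin G\}$, where $G$ comes from Lemma 5 and $A\in\mathbb{R}^{(\nu+1)\times m}$ has independent $N(0,1/m)$ entries. It contains a given point $y$ with probability $u_G(s(y))$. The second kind is $H(a)$ with $a\sim N(0,I/m)$. It contains $y$ with probability $\bar\Phi(b/\sqrt{s(y)})$.

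By Lemma 5, both probabilities are at most $9/\nu$ on $\mathcal S$. Let $\mu_G$ and $\mu_H$ be the expected moment vectors of the two kinds. Lemma 5, the hypothesis on $g$, and (11) give
$$\|M\mu_G+M\mu_H-\mu(g)\|\le m^{O(t)}\eta\,2^{-T}.\tag{12}$$

A random set $B$ of either kind satisfies
$$\mathbb{E}\,\gamma(B\cap\mathcal S)^2=O(\nu^{-2}).\tag{13}$$
To see this, write the left side as $\Pr[y,y'\in B\cap\mathcal S]$ for independent standard Gaussians $y,y'$. The cosine $\rho$ of their angle satisfies $|\rho|\le1/L$ except with probability $2e^{-L^2/2}$. Fix such $y,y'\in\mathcal S$. After scaling to unit variance, their images under $A$ or $a$ are $\rho$-correlated standard Gaussians. Fact 1 bounds the probability that both lie in $B$ by $(9/\nu)^{2/(1+1/L)}=O(\nu^{-2})$.

**Step 2: adjustable halfspaces.** Consider the set of vectors $\mathbb{E}_a[\chi(a)\mu(H(a))]$, as $\chi$ ranges over measurable functions with $|\chi|\le1$. This set is compact and convex. By Lemma 4, its support function is at least $\kappa/\nu$ on the unit sphere, so it contains the ball of radius $\kappa/\nu$. For each standard basis vector $e_j$, choose $\chi_j$ that produces $(\kappa/\nu)e_j$.

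Put $M'=M/D$. Draw the following objects independently:

- sets $B_1,\dots,B_M$ of the first kind;
- vectors $a^{\pm}_{ji}$ for $j\le D$ and $i\le M'$, with density $1\pm\chi_j$ relative to $N(0,I/m)$, normalized as described next.

The measures $(1\pm\chi_j)\,N(0,I/m)$ have total masses $\varrho_j^\pm\in[0,2]$, with $\varrho_j^++\varrho_j^-=2$. We draw $M_j^\pm=\lfloor\varrho_j^\pm M'\rfloor$ vectors $a^\pm_{ji}$ from the corresponding normalized law, in place of exactly $M'$. Then
$$\sum_{i\le M_j^\pm}\mathbb{E}\,\mu(H(a_{ji}^\pm))=M'\big(\mu_H\pm(\kappa/\nu)e_j\big)+O\big(m^{O(t)}\sqrt M/\nu\big).\tag{14}$$
Indeed, rounding down omits a fraction of $M'(1\pm\chi_j)N(0,I/m)$ of total mass less than $1$. By Cauchy–Schwarz, (11) and (13), the omitted part contributes $O(m^{O(t)}\sqrt M/\nu)$. Since $1\pm\chi_j\le2$, for each $j$ and each sign we also have
$$\sum_i\mathbb{E}\,\gamma(H(a_{ji}^\pm)\cap\mathcal S)^2=O(M'/\nu^2),\qquad\sum_i\Pr[y\in H(a^\pm_{ji})]\le18M'/\nu\quad(y\in\mathcal S).\tag{15}$$

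For $\theta\in[0,1]^D$, put $\theta_j^+=\theta_j$ and $\theta_j^-=1-\theta_j$. Let $\epsilon_{ji}^\pm$ be $M_j^\pm\theta_j^\pm-i+1$, clipped to $[0,1]$. Let $K(\theta)$ be the complement of the union of all the sets $B_i$ and $H(\epsilon_{ji}^\pm a_{ji}^\pm)$.

Note that $H(\epsilon a)\subseteq H(a)$ for $\epsilon\in[0,1]$, and that $H(0)=\emptyset$. In each of the $2D$ sequences, an initial segment of halfspaces is therefore present in full, at most one is present in part, and the rest are absent. The polytope $K(\theta)$ has size $M\nu^2+2M\le\nu^3$. By dominated convergence, $\mu(K(\theta)^c)$ is continuous in $\theta$.

**Step 3: a uniform approximation.** We compare $\mu(K(\theta)^c)$ with the sum of the expected moment vectors of the fully present sets. There are three errors, and we bound each by a random variable that does not depend on $\theta$.

- *Overlaps.* Let $C(y)$ count the sets $B_i$ and $H(a_{ji}^\pm)$ that contain $y$. The indicator of the union differs from the sum of the indicators by at most $\binom{C(y)}2$. By independence and (15), this has expectation $O(\eta^2)$ on $\mathcal S$. The expected error in $\mu$ is at most $m^{O(t)}\eta^2$.
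- *Partly present halfspaces.* There are at most $2D$ of them. By (15), the largest $\gamma(H(a_{ji}^\pm)\cap\mathcal S)$ has expectation $O(\sqrt M/\nu)$. The expected error is at most $m^{O(t)}\sqrt M/\nu$.
- *Sampling.* Consider the centered moment vectors in each of the $2D+1$ sequences, including the sequence $B_i$. By Doob's $L^2$ inequality, (11), (13) and (15), their largest partial sum has expected norm at most $m^{O(t)}\sqrt M/\nu$.

Fix an outcome for which the total of these bounds is at most its expectation. Replacing $\lfloor M_j^\pm\theta_j^\pm\rfloor$ by $M_j^\pm\theta_j^\pm$ costs at most one expected moment vector per sequence, which is again $m^{O(t)}\sqrt M/\nu$ by (15). We have $\sqrt M/\nu=O(\eta\nu^{-1/4})$. Using (12) and (14), we obtain for all $\theta$
$$\mu(K(\theta)^c)-\mu(g)=\frac{\kappa\eta}{D}(2\theta-\mathbf 1)+\mathrm{err}(\theta),\qquad\|\mathrm{err}(\theta)\|\le m^{O(t)}\eta\,(2^{-T}+\nu^{-1/4}).$$

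**Step 4: an exact solution.** By (1), $\|\mathrm{err}(\theta)\|\le\kappa\eta/D$. The continuous map
$$\theta\mapsto\frac12\mathbf 1-\frac{D}{2\kappa\eta}\,\mathrm{err}(\theta)$$
therefore sends $[0,1]^D$ into itself. It has a fixed point by Brouwer's theorem, and there $\mu(K(\theta)^c)=\mu(g)$. ∎

## 5 Which Patch Structures are Hard?

Every patch structure that satisfies Assumption 1(c) is hard. We record the two main cases.

### 5.1 A Single Patch

**Corollary 1.** *Let $k$ be sufficiently large and let $n\ge k^{1/\log\log k}$. Any SQ algorithm that learns intersections of $k$ halfspaces under $N(0,I_n)$ to error $0.49$, from noiseless labels, needs tolerance below $k^{-(\log k)^{1/21}}$ or at least $\exp(k^{c_0/\log\log k})$ queries.*

*Proof.* Apply Theorem 1 with $p=1$ and $P_1=I$. ∎

In particular, no SQ algorithm uses $\mathrm{poly}(n,k)$ queries of tolerance $1/\mathrm{poly}(n,k)$. Both bounds are superpolynomial in $n$ already for $k=\lceil\exp((\log n)^{0.96})\rceil$.

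### 5.2 1D and 2D Convolution

In a patch and stride scheme, the patches are distinct translates of one interval or rectangle of pixels.

**Corollary 2.** *Fix $\epsilon>0$ and let $n$ be sufficiently large. Take any 1D or 2D patch and stride scheme on $n$ pixels with patch size $r\ge n^\epsilon$. Any SQ algorithm that learns $F_w$ with $k=n^{20}$ filters under $N(0,I_n)$ to error $0.49$ needs tolerance below $n^{-(\log n)^{1/21}}$ or $\exp(n^{\Omega(1/\log\log n)})$ queries.*

*Proof.* Distinct translates send a given position to distinct pixels, so $P_iP_j^T$ has zero diagonal for $i\ne j$. Also $p\le n=k^{1/20}$ and $k^{1/\log\log k}=n^{o(1)}\le r$. Theorem 1 applies. ∎

## A Omitted Proofs

### A.1 Proof of Lemma 1

Put $J=\lceil L^2\rceil$ and $\bar f_i=\mathbb{E}f_i=\mathbb{E}g_i$. Fix a set $A$ of at most $J$ indices. The vector $Y=(V_ix)_{i\in A}$ is Gaussian with covariance $I+\Gamma$, where $\|\Gamma\|\le Jd^{-1/4}$. Its density relative to standard Gaussian measure is
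$$\det(I+\Gamma)^{-1/2}e^{Q(Y)},\qquad Q(Y)=\tfrac12Y^T\big(I-(I+\Gamma)^{-1}\big)Y .$$
By (1), the determinant factor is at most $2$, and on $\mathcal S^A$ we have $|Q|\le2mJ^2d^{-1/4}\le d^{-0.22}$.

Replace $e^Q$ by its Taylor polynomial of degree $\lfloor t/2\rfloor$ in $Q$. The error on $\mathcal S^A$ is at most $2d^{-0.11t}$. The Taylor polynomial has degree at most $t$ in $Y$. Under the product measure, each of its monomials has the same integral against $\prod_{i\in A}f_i$ as against $\prod_{i\in A}g_i$. Hence
$$\Big|\mathbb{E}\prod_{i\in A}f_i(V_ix)-\mathbb{E}\prod_{i\in A}g_i(V_ix)\Big|\le8d^{-0.11t}\prod_{i\in A}\bar f_i .$$
The density bound also shows that each of the two expectations is at most $4\prod_{i\in A}\bar f_i$.

For numbers $a_i\in[0,1]$, the Bonferroni inequalities give
$$\Big|\prod_i(1-a_i)-\sum_{|A|<J}(-1)^{|A|}\prod_{i\in A}a_i\Big|\le\sum_{|A|=J}\prod_{i\in A}a_i .$$
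Apply this to both products in the lemma and take expectations. Their difference is at most
$$8e^{10}d^{-0.11t}+8\cdot10^J/J!\le d^{-t/10}.\qquad∎$$

### A.2 Proof of Lemma 2

Consider the space of functions on frames spanned by the constant $1$ and the maps $U\mapsto R(s(Uz))$ for $z\in\mathbb{R}^d$. These maps are polynomials of degree at most $2\Delta$ in $z$. The space therefore has dimension $D'\le(d+1)^{2\Delta}+1\le\nu^{1/20}$.

Let $\mathbf f(U)\in\mathbb{R}^{D'}$ list an orthonormal basis under Haar measure, with first element $1$. The space is invariant under rotations, and rotations act transitively on frames. Thus $\|\mathbf f(U)\|^2$ is constant, and so equals $D'$.

Draw $U_1,\dots,U_N$ independently from Haar measure, and put $\Sigma=\frac1N\sum_i\mathbf f(U_i)\mathbf f(U_i)^T$. Then $\mathbb{E}\|\Sigma-I\|_F^2\le D'^2/N$. By Markov's inequality and Fact 2, we can fix an outcome in which the frames are pairwise separated and $\|\Sigma-I\|\le2D'/\sqrt N$.

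Set $c_i=\mathbf f(U_i)^T\Sigma^{-1}e_1$. Then
$$|c_i-1|\le\sqrt{D'}\,\|\Sigma^{-1}-I\|=O(D'^{3/2}/\sqrt N)=O(\nu^{-1/20}).$$
Moreover, $\frac1N\sum_ic_i\mathbf f(U_i)=e_1=\mathbb{E}_U\mathbf f(U)$. It follows that $\sum_ic_iR(s(U_iz))=N\,\mathbb{E}_UR(s(Uz))$, which depends only on $\|z\|$. ∎

### A.3 Proof of Lemma 3

Direct expansion gives $v^2/2=L+\xi-\zeta+O(T^4/L)$ and $v=b(1+O(T^2/L))$. Therefore
$$\varphi(v)=\varphi(b)\,e^{\zeta-\xi}\big(1+O(T^4/L)\big).$$
Next, $\bar\Phi(v)=\varphi(v)\int_0^\infty e^{-vz-z^2/2}dz$. Since $|e^{-z^2/2}-1|\le z^2/2$, the integral is within $(\operatorname{Re}v)^{-3}$ of $1/v$. Thus $\bar\Phi(v)=(\varphi(v)/b)(1+O(T^2/L))$. The case $v=b$ gives $\nu\varphi(b)/b=1+O(1/L)$. Both claims follow. ∎

### A.4 Proof of Lemma 4

By (2) and Cauchy–Schwarz, removing $\mathbf 1_{\mathcal S}$ changes the inner expectation by at most $2e^{-L^2/64}$. This is negligible compared with $m^{-O(t)}/\nu$, so we remove it.

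Write $H(a)=\{y:v\cdot y>\rho\}$, where $v=a/\|a\|$ is uniform on the sphere and independent of $\rho=b/\|a\|$. The density of $\|a\|^2$ is $\Theta(\sqrt m)$ within distance $1/m$ of $1$. Hence $\rho$ has density $\Theta(\sqrt m/b)\ge1$ on $I'=[b,b+1/m]$.

Let $A_0,\dots,A_t$ be the symmetric Hermite coefficient tensors of $q$, so that $\sum_j\|A_j\|_F^2=1$. Let $h_j$ be the normalized univariate Hermite polynomials. Then
$$Q_v(\rho):=\mathbb{E}[q(y)\mid v\cdot y=\rho]=\sum_j\langle A_j,v^{\otimes j}\rangle h_j(\rho).$$
The inner expectation is $\Psi_v(\rho)=\int_\rho^\infty Q_v\varphi$.

Let $B(\rho)=(\rho-b)(b+1/m-\rho)$. Integration by parts gives
$$\int_{I'}\Psi_v\,(BQ_v)'=\int_{I'}B\,\varphi\,Q_v^2 .$$
On $I'$ we have $|(BQ_v)'|\le m^{O(t)}$ and $\varphi\ge1/\nu$. On the middle half of $I'$ we have $B\ge1/(6m^2)$.

The orthonormal Legendre polynomials of that middle half, up to degree $t$, have Gaussian $L^2$ norm $m^{O(t)}$. Expanding $Q_v$ in them shows that the integral of $Q_v^2$ over the middle half is at least $m^{-O(t)}$ times its Gaussian mean. Therefore
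$$\int_{I'}|\Psi_v|\ge\frac{m^{-O(t)}}{\nu}\sum_j\langle A_j,v^{\otimes j}\rangle^2 .$$

Finally, let $Z$ be standard Gaussian in $\mathbb{R}^m$. The degree-$j$ Hermite component of $\langle A_j,Z^{\otimes j}\rangle$ has squared norm $j!\,\|A_j\|_F^2$, so
$$\mathbb{E}_v\langle A_j,v^{\otimes j}\rangle^2=\frac{\mathbb{E}\langle A_j,Z^{\otimes j}\rangle^2}{\mathbb{E}\|Z\|^{2j}}\ge\frac{\|A_j\|_F^2}{(m+2t)^t}.$$
Averaging the previous inequality over $v$ proves the lemma. ∎
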